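# ON THE SOLVABILITY OF QUASI-VARIATIONAL INEQUALITIES WITH A CONVEX GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical existence theorems for quasi-variational inequalities (QVIs) require an inner semicontinuous constraint map. We determine what remains true if the graph of this map is convex instead, as in the dual gap function approach of Harms, Hoheisel, and Kanzow. We consider maps from a compact convex set $M$ into itself with nonempty values and a closed convex graph, and QVIs of Ky Fan type. If the map depends on its argument through finitely many continuous linear functionals, then there are exactly feasible points with arbitrarily small gap. No constraint qualification is needed. The limits of this result are determined for every $M$ in a Hausdorff locally convex space. All such QVIs on $M$ have a solution if and only if $M$ is a polytope. All of them have feasible points with arbitrarily small gap if and only if $M$ is finite-dimensional. Applications to generalized Nash games and to the dual gap function are given.

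**Key Words:** Quasi-variational inequality, graph-convex mapping, existence of solutions, Ky Fan inequality, generalized Nash equilibrium, dual gap function, facial reduction.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a function and $S:\mathbb R^n\rightrightarrows\mathbb R^n$ a set-valued mapping with closed convex values. The *quasi-variational inequality (QVI)* asks for a point $x$ of the *feasible set* $X:=\{x\mid x\in S(x)\}$ at which the *gap*

$$g(x):=\sup_{z\in S(x)}F(x)^T(x-z)\tag{1}$$

is zero. Such problems go back to Bensoussan and Lions [2], and they include the optimality conditions of convex games with coupled constraints.

The basic existence theorems, see Debreu [8], Mosco [19], and Chan and Pang [6], concern a mapping $S$ from a compact convex set $M$ into itself. They assume that $S$ is inner semicontinuous, or directly that the gap has a corresponding closedness property. Inner semicontinuity is also retained in work that relaxes other hypotheses, such as the continuity of $F$ [7] or the nonemptiness of the values [20]. It is usually verified through a Slater condition, and it cannot simply be omitted. For instance, take $M=[0,1]$, $F=-1$, $S(0)=[0,1]$, and $S(x)=\{0\}$ for $x>0$. Then the graph of $S$ is closed, but the only feasible point has gap one.

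Dietrich [9] and Harms, Hoheisel, and Kanzow [11] work with a different hypothesis: the graph of $S$ is closed and convex. For affine $F$, they obtain a smooth dual gap function whose zeros yield solutions. They do not decide when the QVI is solvable or when the infimum of this function is zero. More recently, Bongarti and Hintermüller [4] proposed graph-convexity as a substitute for inner semicontinuity in the existence theory of games in function spaces. The aim of this paper is to find out exactly what convexity of the graph gives. For self-maps of a compact convex set $M$ with nonempty values and a closed convex graph, we prove the following.

- If $S(x)$ depends on $x$ through finitely many continuous linear functionals, then $\inf_X g=0$. This holds in every Hausdorff locally convex space and for all bounded-below bifunctions of Ky Fan type. With a single functional, the infimum is attained (Theorem 3.4).
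- The infimum is zero and attained for all problems on $M$ if and only if $M$ is a polytope. It is zero for all problems on $M$ if and only if $M$ is finite-dimensional (Theorem 4.5).

The approximate solutions satisfy the constraints exactly. The sufficiency of a polytope is essentially known, since it follows from the classical theorems and the argument of Gale, Klee, and Rockafellar [10]. To our knowledge, the other statements are new. Our counterexamples have constant operators and can be written as two-player games. Hence an existence theorem of the kind proposed in [4] needs hypotheses beyond compactness, nonempty values, and a closed convex graph.

The existence proof replaces $S$ by a discounted mapping with the same feasible points. This mapping is modelled on the discounted golden rule of optimal growth theory, see McKenzie [18] and Khan and Mitra [14]. We do without the free disposal and productivity assumptions of that theory by using a facial reduction in the spirit of Borwein and Wolkowicz [5]. The infinite-dimensional counterexamples hide a mapping of Lin and Sternfeld [17] in a convex constraint. Embedding arbitrary dynamics into a convex problem is an idea of Boldrin and Montrucchio [3], and our embedding uses a regularization of the type studied by Lasry and Lions [16].

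Section 2 fixes the setting and states the results that we quote. Section 3 contains the existence theorem and its application to games. Section 4 characterizes polytopes and finite-dimensional sets. The dual gap function is treated in Section 5, and Section 6 contains some final remarks.

Throughout, $E$ is a real Hausdorff locally convex space with dual $E^*$, and $M\subset E$ is nonempty, compact, and convex. We write $\operatorname{ri}$ for the relative interior, $\sigma_C$ for the support function of a set $C$, and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^m$ and on $\ell^2$.

## 2 Preliminaries

We first describe the class of problems.

**Definition 2.1** *A mapping $S:M\rightrightarrows M$ is called*

*(a) a* convex self-map *if its values are nonempty and its graph $\operatorname{gph}S$ is closed and convex;*

*(b) of* finite rank *if there is a continuous linear mapping $B:E\to\mathbb R^m$, called a* coupling operator*, such that $S(x)=S(x')$ for all $x,x'\in M$ with $Bx=Bx'$.*

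If $M$ is finite-dimensional, then every $S$ has finite rank, because $B$ can be chosen injective on the affine hull of $M$. The feasible set $X$ of a convex self-map is compact and convex.

**Definition 2.2** *A function $\Psi:M\times M\to\mathbb R$ is a* Ky Fan function *if it is bounded below, $\Psi(\cdot,z)$ is lower semicontinuous (lsc) for each $z$, $\Psi(x,\cdot)$ is concave for each $x$, and $\Psi(x,x)=0$ for each $x$. The* gap *of the problem $(S,\Psi)$ is*

$$g(x):=\sup_{z\in S(x)}\Psi(x,z).$$

*A point $x\in X$ is a* solution *if $g(x)=0$, and an* $\varepsilon$-solution *if $g(x)\le\varepsilon$.*

Clearly $g\ge0$ on $X$. For continuous $F$ on $M\subset\mathbb R^n$, the choice $\Psi(x,z)=F(x)^T(x-z)$ gives (1). Another example is $\Psi(x,z)=\langle Ax+b,x-z\rangle$ with a bounded monotone linear operator $A$ on a Hilbert space, where $M$ is bounded, closed, and convex and carries the weak topology. For $c\in E^*$, we put $\Psi_c(x,z):=\langle c,x-z\rangle$.

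We quote three results. The first is the standard existence theorem, see [19] and [1, Chapter 6, Section 4].

**Lemma 2.3** *Let $T:M\rightrightarrows M$ have a closed graph and nonempty convex values, and let $\Psi$ be a Ky Fan function. If $x\mapsto\sup_{z\in T(x)}\Psi(x,z)$ is lsc on $M$, then $(T,\Psi)$ has a solution.*

**Lemma 2.4** (Klee [15]) *A compact convex subset of $\mathbb R^n$, $n\ge2$, is a polytope if its image under every linear mapping $\mathbb R^n\to\mathbb R^2$ is a polytope.*

**Lemma 2.5** (Lin and Sternfeld [17]) *Let $D$ be a convex subset of a normed space which is not totally bounded. Then there is a Lipschitz mapping $T:D\to D$ with $\inf_{\mu\in D}\|\mu-T(\mu)\|>0$.*

Finally, counterexamples can be lifted from linear images.

**Lemma 2.6** *Let $\pi:E\to\mathbb R^2$ be linear and continuous, let $S'$ be a convex self-map of $\pi(M)$, and let $c'\in\mathbb R^2$. Then $S(x):=\{z\in M\mid\pi z\in S'(\pi x)\}$ is a convex self-map of $M$. If $x$ solves $(S,\Psi_{c'\circ\pi})$, then $\pi x$ solves $(S',\Psi_{c'})$.*

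**Proof.** The graph of $S$ is the preimage in $M\times M$ of $\operatorname{gph}S'$. The remaining assertions follow from $\pi(S(x))=S'(\pi x)$. □

## 3 Existence without Inner Semicontinuity

The results of this section use the following assumption.

**Assumption 3.1**

*(a) $S$ is a convex self-map of $M$ with a coupling operator $B:E\to\mathbb R^m$.*

*(b) $\Psi$ is a Ky Fan function, and $c_\Psi\ge0$ is a constant with $\Psi\ge-c_\Psi$.*

We call a nonempty compact convex set $N\subset M$ *invariant* if $S(x)\subset N$ for all $x\in N$. Restricting $S$ to an invariant set changes neither its values nor the gap. An invariant set $N$ is *reduced* if none of the faces

$$N^u:=\operatorname*{argmax}_{x\in N}\,u^TBx,\qquad u^TB\text{ nonconstant on }N,$$

is invariant. Reduced sets exist. Indeed, $M$ is invariant, and an invariant set $N$ with minimal $\dim B(N)$ is reduced, since $\dim B(N^u)<\dim B(N)$.

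From now on, fix a reduced set $N$, and let $L\subset\mathbb R^m$ be the subspace parallel to the affine hull of $B(N)$. For $t\in(0,1)$, define

$$D_t:=\{B\xi-tBz\mid \xi\in N,\ z\in S(\xi)\}.$$

This set is compact and convex. The next result shows that it has an interiority property which need not hold for $t=0$.

**Lemma 3.2** *Let Assumption 3.1 hold, and let $t\in(0,1)$. Then there is $r>0$ such that*

$$(1-t)B(N)+\{d\in L\mid\|d\|\le r\}\subset D_t.\tag{2}$$

**Proof.** Fix $b_0\in B(N)$. Both $(1-t)B(N)$ and $D_t$ lie in $(1-t)b_0+L$. This proves the claim if $L=\{0\}$.

Otherwise, let $u\in L$ be a unit vector. Then $u^TB$ is nonconstant on $N$, so $N^u$ is not invariant. Hence there are $\xi\in N^u$ and $z\in S(\xi)\subset N$ with

$$u^TBz<u^TB\xi=\sigma_{B(N)}(u).$$

It follows that

$$\sigma_{D_t}(u)\ge u^TB\xi-t\,u^TBz>(1-t)\,\sigma_{B(N)}(u).$$

The function $\sigma_{D_t}-(1-t)\sigma_{B(N)}$ is therefore positive on the unit sphere of $L$. It is also continuous, so it has a minimum $r>0$ there. Comparison of support functions gives (2). □

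We now introduce the *discounted mapping* $S_t:N\rightrightarrows N$ by

$$S_t(x):=\{z\in N\mid z\in S((1-t)x+tz)\}.\tag{3}$$

Since $N$ is invariant and $B$ is a coupling operator, we have

$$z\in S_t(x)\iff\exists\,\xi\in N:\ z\in S(\xi),\ B\xi-tBz=(1-t)Bx.\tag{4}$$

**Lemma 3.3** *Let Assumption 3.1 hold, let $t\in(0,1)$, and take $r$ from Lemma 3.2. Then the following statements hold:*

*(a) $S_t$ is a convex self-map of $N$ with feasible set $X\cap N$.*

*(b) For all $x,x'\in N$ and $z\in S_t(x)$, there are $w\in N$ and $s\in[0,1)$ with*

$$(1-s)z+sw\in S_t(x'),\qquad s\le\|Bx'-Bx\|/r.$$

*(c) For all $x\in N$, $z\in S(x)$, and $w\in S_t(z)$, we have $(1-t)z+tw\in S_t(x)$.*

**Proof.** (a) The graph of $S_t$ is the preimage in $N\times N$ of $\operatorname{gph}S$ under a continuous linear mapping, so it is closed and convex. The values are nonempty by (2) and (4). By (3), $x\in S_t(x)$ is equivalent to $x\in S(x)$.

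(b) Put $d:=(1-t)(Bx'-Bx)\in L$. If $d=0$, then (4) allows the choice $s=0$. Otherwise, (2) provides $\xi_1\in N$ and $w\in S(\xi_1)$ with

$$B\xi_1-tBw=(1-t)Bx'+r\,d/\|d\|.$$

By (4), there is $\xi_0\in N$ with $z\in S(\xi_0)$ and

$$B\xi_0-tBz=(1-t)Bx'-d.$$

Let $s:=\|d\|/(r+\|d\|)$, so that $(1-s)\|d\|=sr$ and $s\le\|Bx'-Bx\|/r$. The point

$$(\xi',z'):=(1-s)(\xi_0,z)+s(\xi_1,w)$$

belongs to $\operatorname{gph}S$ and satisfies $B\xi'-tBz'=(1-t)Bx'$. Thus $z'\in S_t(x')$ by (4).

(c) Put $\bar z:=(1-t)z+tw\in N$. The inclusion $w\in S_t(z)$ means that $(\bar z,w)\in\operatorname{gph}S$. Since also $(x,z)\in\operatorname{gph}S$, we obtain

$$\big((1-t)x+t\bar z,\ \bar z\big)=(1-t)(x,z)+t(\bar z,w)\in\operatorname{gph}S.$$

This says that $\bar z\in S_t(x)$. □

Statement (b) makes the discounted problem solvable, and statement (c) transfers its solutions to the original problem. This leads to the main result of this section.

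**Theorem 3.4** *Let Assumption 3.1 hold. Then the following statements hold:*

*(a) For every $t\in(0,1)$, the problem $(S_t,\Psi)$ on $N$ has a solution. Each such solution $x_t$ satisfies*

$$x_t\in S(x_t)\quad\text{and}\quad g(x_t)\le\frac{t}{1-t}\,c_\Psi.\tag{5}$$

*In particular, $X\ne\emptyset$ and $\inf_Xg=0$.*

*(b) If there is a polytope $P$ with $B(X)\subset P\subset B(M)$, then $(S,\Psi)$ has a solution.*

*(c) If $\Psi$ is lsc on $M\times M$ and the restriction of $S$ to $X$ is inner semicontinuous, then $(S,\Psi)$ has a solution.*

**Proof.** (a) Let $g_t$ be the gap of $(S_t,\Psi)$. Fix $x\in N$ and $z\in S_t(x)$. By Lemma 3.3 (b) and concavity, every $x'\in N$ satisfies

$$g_t(x')\ge(1-s)\Psi(x',z)-s\,c_\Psi$$

for some $s\in[0,1)$ with $s\le\|Bx'-Bx\|/r$. Since $B$ is continuous and $\Psi(\cdot,z)$ is lsc, this gives $\liminf_{x'\to x}g_t(x')\ge\Psi(x,z)$. Taking the supremum over $z$ shows that $g_t$ is lsc. Lemma 2.3 therefore yields a solution.

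Now let $x_t$ be any solution of $(S_t,\Psi)$. Then $x_t\in X$ by Lemma 3.3 (a). Let $z\in S(x_t)$. We have $z\in N$, so we may choose $w\in S_t(z)$. Lemma 3.3 (c) and concavity imply

$$0\ge\Psi\big(x_t,(1-t)z+tw\big)\ge(1-t)\Psi(x_t,z)-t\,c_\Psi.$$

This proves (5).

(b) By (a) and the compactness of $X$, it suffices to show that $g$ is lsc on $X$. Fix $x\in X$, $z\in S(x)$, and $s\in(0,1)$. Near $Bx$, the polytope $P$ coincides with a cone with vertex $Bx$. Hence $(1-s)Bx+sP$ is a neighborhood of $Bx$ relative to $P$.

For every $x'\in X$ close to $x$, we thus find $y\in M$ with $Bx'=(1-s)Bx+sBy$. Choosing $w\in S(y)$, we get

$$(1-s)z+sw\in S\big((1-s)x+sy\big)=S(x').$$

Consequently, $g(x')\ge(1-s)\Psi(x',z)-s\,c_\Psi$. We let $x'\to x$, then $s\to0$, and finally take the supremum over $z$.

(c) Fix $x\in X$, $z\in S(x)$, and $a<\Psi(x,z)$. Then $\Psi>a$ on a product neighborhood $U\times W$ of $(x,z)$. Moreover, $S(x')$ meets $W$ for all $x'\in X$ close to $x$. Thus $g>a$ near $x$ in $X$. Hence $g$ is lsc on $X$, and (a) applies as before. □

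The hypothesis of (b) holds if $B(X)$ or $B(M)$ is a polytope, and also if $B(X)\subset\operatorname{ri}B(M)$. In particular, it always holds for $m\le1$. In (c), nothing is required of $S$ at infeasible points beyond Assumption 3.1. The following example shows that the infimum need not be attained for $m=2$.

**Example 3.5** Let $M:=\{x\in\mathbb R^2\mid x_1^2+x_2^2\le2x_2\}$. The gauge of this disk is given on $M$ by

$$\gamma(0)=0,\qquad\gamma(x)=\frac{x_1^2+x_2^2}{2x_2}\quad(x\ne0).$$

It is convex and lsc, with values in $[0,1]$. Therefore

$$S(x):=\{z\in M\mid z_2\le1-\gamma(x)\}$$

is a convex self-map. Its feasible set is the ellipse $X=\{x\mid x_1^2+3x_2^2\le2x_2\}$, which meets the boundary of $M$ only at the origin.

Let $F$ be any continuous function with $F_1<0$ on $X$. If $x\in X\setminus\{0\}$, then $x+(s,0)\in S(x)$ for small $s>0$, so $g(x)>0$. The set $S(0)$ is the lower half of the disk. It contains $z=(s,1-\sqrt{1-s^2})$, and $F(0)^Tz<0$ for small $s>0$. Thus $g(0)>0$ as well, and the QVI has no solution.

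This applies to the strongly monotone function $F(x)=x-(2,0)$ and to all its small perturbations. For this function, $g(0)=2$. On the other hand, if $x\ne0$ tends to the origin along the boundary of $X$, then $S(x)=\{z\in M\mid z_2\le x_2\}$ shrinks to $\{0\}$, and $g(x)\to0$. ◊

We next consider a game with players $\nu=1,\dots,p$ and $E=E_1\times\dots\times E_p$. The players share a nonempty compact convex constraint set $C\subset E$, whose projections are denoted by $C_\nu$. Given $x^{-\nu}$, player $\nu$ solves

$$\min_{z^\nu}\ \theta_\nu(z^\nu,x^{-\nu})\quad\text{s.t.}\quad(z^\nu,x^{-\nu})\in C,\quad z^\nu\in K_\nu(x^{-\nu}).$$

Here $\theta_\nu:C_1\times\dots\times C_p\to\mathbb R$ is bounded and convex in the variable of player $\nu$, and $K_\nu$ has a closed convex graph. We assume that

$$\Psi(x,z):=\sum_{\nu=1}^p\big[\theta_\nu(x)-\theta_\nu(z^\nu,x^{-\nu})\big]$$

is lsc in $x\in C$ for each $z\in C$, as is the case for continuous costs. The feasible sets of the players may be empty for many $x$.

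**Corollary 3.6** *Suppose that the sets $K_\nu(x^{-\nu})$ depend on $x$ only through $Bx$, where $B:E\to\mathbb R^m$ is linear and continuous. Suppose also that, for each $x\in C$, some $z\in C$ satisfies $z^\nu\in K_\nu(x^{-\nu})$ for all $\nu$. Then, for every $\varepsilon>0$, there is a point that satisfies all constraints and at which no player can gain more than $\varepsilon$ by a feasible deviation. One can take $\varepsilon=0$ if $m\le1$, or if $B$ maps $C$ or the set of feasible points onto a polytope.*

**Proof.** The mapping $S(x):=C\cap\prod_\nu K_\nu(x^{-\nu})$ is a convex self-map of $C$ with coupling operator $B$, and $\Psi$ is a Ky Fan function. The set $X$ consists of the points satisfying all constraints. If $x\in X$ and $z^\nu$ is a feasible deviation, then $z:=(z^\nu,x^{-\nu})$ belongs to $S(x)$, and $\Psi(x,z)$ is the gain of player $\nu$. Now apply Theorem 3.4 (a) and (b). □

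Without individual constraints, we can take $B=0$ and recover the existence theorem of Rosen [22]. Note that only the individual constraints have to be of finite rank. The shared set $C$ may, for example, describe pointwise state constraints.

## 4 A Characterization of Polytopes and of Finite-Dimensional Sets

We now show that Theorem 3.4 cannot be improved on any set $M$. We begin by transferring Example 3.5 to all finite-dimensional sets other than polytopes.

**Proposition 4.1** *Let $M$ be finite-dimensional and not a polytope. Then there are a convex self-map $S$ of $M$ and $c\in E^*$ such that $(S,\Psi_c)$ has no solution.*

**Proof.** By Lemmas 2.4 and 2.6, we may assume that $M\subset\mathbb R^2$. Then $M$ has interior points and infinitely many extreme points. Let $\bar x$ be an accumulation point of the extreme points. They accumulate at $\bar x$ along at least one of the two boundary arcs starting there. Choose Cartesian coordinates such that $\bar x=0$, the half-tangent of this arc is the positive $x_1$-axis, and $M\subset\{x_2\ge0\}$. Put

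$$a:=\max_{x\in M}x_1>0,\qquad\varphi(s):=\min\{x_2\mid(s,x_2)\in M\}\quad(0\le s\le a).$$

The function $\varphi$ is convex and continuous, with $\varphi(0)=0$ and $\varphi'(0+)=0$. Near the origin, its graph is the chosen arc. This arc does not begin with a segment, so $\varphi(s)>0$ for $s>0$.

Moreover, $\varphi(s)/s$ is strictly increasing. Otherwise, $\varphi$ would be linear, and hence zero, on an interval $[0,s']$ with $s'>0$. In particular, $\varphi$ is strictly increasing.

Let $\gamma(x):=\inf\{\lambda>0\mid x\in\lambda M\}$. This function is convex and lsc, maps $M$ into $[0,1]$, and satisfies $\gamma(0)=0$. The strict monotonicity of $\varphi(s)/s$ shows that $\lambda(s,\varphi(s))\notin M$ for $\lambda>1$ and $0<s\le a$. Therefore

$$\gamma(s,\varphi(s))=1\qquad(0<s\le a).\tag{6}$$

Define the convex self-map

$$S(x):=\{z\in M\mid z_2\le\varphi(a)(1-\gamma(x))\},$$

and let $c:=(-1,0)$. The unique minimizer of $c^Tz$ on $S(x)$ is $(s,\varphi(s))$, where $s\in[0,a]$ is determined by

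$$\varphi(s)=\varphi(a)(1-\gamma(x)).\tag{7}$$

A solution $x$ would have to be this minimizer. If $s=0$, then $\gamma(x)=0$, and (7) gives $\varphi(a)=0$. If $s>0$, then (6) and (7) give $\varphi(s)=0$. Both are impossible. □

In infinite dimensions, even $\varepsilon$-solutions can fail to exist. A convexified version of Kakutani's mapping [13] gives a first instance.

**Example 4.2** Let $M$ be the unit ball of $\ell^2$ with the weak topology, and put

$$S(x):=\{(s,x_1,x_2,\dots)\mid s^2+\|x\|^2\le1\}.$$

This is a convex self-map. A feasible point is a constant sequence, so $X=\{0\}$. For $c=(1,0,0,\dots)$, we have $g(0)=1$. Thus no part of Theorem 3.4 survives without the finite rank assumption. ◊

A general set $M$ need not admit a shift. We use the following substitute, which is a variant of the construction of weak* basic sequences in [12]. Let $\mathcal A$ be the closure, in the supremum norm on $M$, of the functions $x\mapsto\langle c,x\rangle+\beta$ with $c\in E^*$ and $\beta\in\mathbb R$. Its elements are continuous and affine.

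**Lemma 4.3** *Let $M$ be infinite-dimensional. Then there are points $\bar q,q_0,q_1,\dots\in M$ and a bounded sequence $f_0,f_1,\dots$ in $\mathcal A$ such that*

$$f_j(\bar q)=0\quad\text{and}\quad f_j(q_k)=\delta_{jk}\qquad\text{for all }j,k\ge0.$$

**Proof.** Identify each $x\in M$ with the evaluation at $x$. This embeds $M$ affinely and weak* continuously into the unit sphere of $\mathcal A^*$. The convex hull of $M\cup(-M)$ is weak* compact and norming for $\mathcal A$. By the Hahn–Banach theorem, it is the unit ball of $\mathcal A^*$.

Since $\mathcal A^*$ is infinite-dimensional, $M$ is not totally bounded in the norm of $\mathcal A^*$. Hence there are $\delta>0$ and a sequence $(x_i)$ in $M$ with mutual distances at least $\delta$ in this norm. Let $\bar q$ be a cluster point of the sequence in the compact set $M$.

If $Y\subset\mathcal A^*$ is a finite-dimensional subspace, then $\operatorname{dist}(x_i,Y)\ge\delta/4$ for all but finitely many $i$. Otherwise, infinitely many $x_i$ would have approximants in a bounded subset of $Y$ at distance less than $\delta/4$. Two of these approximants would be closer than $\delta/2$, which contradicts the separation.

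We choose $q_k$ among the $x_i$, together with $h_k\in\mathcal A$, by induction, such that

$$h_k(q_k)=1,\qquad h_k(\bar q)=h_k(q_0)=\dots=h_k(q_{k-1})=0,\qquad\|h_k\|_{\mathcal A}\le5/\delta,$$

and $|h_j(q_k)|\le2^{-k-1}$ for $j<k$. The last condition holds for infinitely many $x_i$, because $h_j(\bar q)=0$ and $\bar q$ is a cluster point. Among these we take a point $q_k$ at distance at least $\delta/4$ from $Y:=\operatorname{span}\{\bar q,q_0,\dots,q_{k-1}\}$. Since $Y$ is weak* closed, this distance equals the norm of $q_k$ on the annihilator of $Y$ in $\mathcal A$. This gives $h_k$.

The strictly upper triangular matrix with entries $h_j(q_k)$, $k>j$, has absolute row sums at most $1/2$. A Neumann series therefore yields a bounded sequence $(f_j)$ in $\mathcal A$ with

$$f_j+\sum_{k>j}h_j(q_k)f_k=h_j\qquad(j\ge0),\tag{8}$$

where $f_j$ is an absolutely convergent combination of the $h_i$ with $i\ge j$. In particular, $f_j(\bar q)=0$, and $f_j(q_l)=0$ for $j>l$. Evaluating (8) at $q_l$ for $j=l,l-1,\dots,0$ gives $f_j(q_l)=\delta_{jl}$. □

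**Proposition 4.4** *Let $M$ be infinite-dimensional. Then there are a convex self-map $S$ of $M$, whose values have a common point, and $c\in E^*$ such that the gap of $(S,\Psi_c)$ satisfies $\inf_Xg>0$.*

**Proof.** Take the points and functions from Lemma 4.3, and let $|f_j|\le c_1$ on $M$ for all $j$. Put $f:=(f_1,f_2,\dots)$, and let $\Sigma$ be the closed convex hull of $\bar q,q_0,q_1,\dots$. The affine mapping $(f_0,f):M\to\mathbb R^{\mathbb N}$ is continuous for the product topology. It maps the compact set $\Sigma$ onto the closed convex hull of the origin and the unit vectors, that is, onto

$$\Delta:=\Big\{(\lambda_0,\lambda_1,\dots)\ \Big|\ \lambda_k\ge0,\ \sum_{k\ge0}\lambda_k\le1\Big\}.$$

Consider the convex set

$$D:=\Big\{\mu=(\mu_1,\mu_2,\dots)\ \Big|\ \mu_k\ge0,\ \sum_{k\ge1}\mu_k\le\tfrac12\Big\}\subset\ell^2.$$

It is not totally bounded. By Lemma 2.5, there is a mapping $T:D\to D$ with a Lipschitz constant $\ell>0$ and with $\|\mu-T(\mu)\|\ge\delta>0$ on $D$. Let $\kappa:=\ell^2/(2\delta)$. For $\xi\in[-c_1,c_1]^{\mathbb N}$ and $\zeta\in D$, define

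$$\Phi(\xi,\zeta):=\sup_{\mu\in D}\Big[\|\zeta-T(\mu)\|+\kappa\Big(2\sum_{k\ge1}\mu_k\xi_k-\|\mu\|^2\Big)\Big].$$

For each $\mu$, the bracket is convex in $(\xi,\zeta)$ and lsc for the product topology. Indeed, the series converges uniformly, and the norm is a supremum of continuous functions. Hence $\Phi$ is convex and lsc. Also, $|\Phi|\le c_2:=1+\kappa(c_1+1)$.

If $\xi\in D$, then the bracket equals $\|\zeta-T(\mu)\|+\kappa\|\xi\|^2-\kappa\|\xi-\mu\|^2$. The choice $\mu=\xi$ gives

$$\Phi(\xi,\xi)\ge\kappa\|\xi\|^2+\delta.$$

The Lipschitz property of $T$ gives

$$\Phi(\xi,T(\xi))\le\kappa\|\xi\|^2+\sup_{s\ge0}(\ell s-\kappa s^2)=\kappa\|\xi\|^2+\delta/2.$$

The rescaled function $Q:=\frac14+\Phi/(4c_2)$ thus takes values in $[0,\frac12]$ and satisfies

$$Q(\xi,\xi)-Q(\xi,T(\xi))\ge\eta:=\frac{\delta}{8c_2}\qquad(\xi\in D).\tag{9}$$

Now define, for $x\in M$,

$$S(x):=\big\{z\in\Sigma\mid f(z)\in D,\ Q(f(x),f(z))\le f_0(z)\big\}.$$

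The graph of $S$ is closed and convex, and every value contains $(\bar q+q_0)/2$.

Let $x\in S(x)$, and put $\xi:=f(x)\in D$. The sequence $\big(Q(\xi,T(\xi)),T(\xi)\big)$ belongs to $\Delta$. It is therefore the image of some $z\in\Sigma$ under $(f_0,f)$, and this point lies in $S(x)$. Since $f_0(x)\ge Q(\xi,\xi)$, inequality (9) yields

$$f_0(x)-f_0(z)\ge\eta.$$

Finally, choose $c\in E^*$ and $\beta\in\mathbb R$ with $|f_0-\langle c,\cdot\rangle-\beta|\le\eta/4$ on $M$. Then $\langle c,x-z\rangle\ge\eta/2$. Hence $g\ge\eta/2$ on $X$. □

Together, these results give the announced classification.

**Theorem 4.5** *Let $M$ be a nonempty compact convex subset of a Hausdorff locally convex space. Then the following statements hold:*

*(a) The problem $(S,\Psi)$ has a solution for every convex self-map $S$ of $M$ and every Ky Fan function $\Psi$ if and only if $M$ is a polytope.*

*(b) The problem $(S,\Psi)$ has an $\varepsilon$-solution for every $\varepsilon>0$, every convex self-map $S$ of $M$, and every Ky Fan function $\Psi$ if and only if $M$ is finite-dimensional.*

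*Both equivalences remain true if only the functions $\Psi_c$, $c\in E^*$, are admitted.*

**Proof.** On a finite-dimensional set, every self-map has finite rank. Thus sufficiency in (b) follows from Theorem 3.4 (a). Sufficiency in (a) follows from Theorem 3.4 (b) with $P=B(M)$. Necessity in (b) is Proposition 4.4, and necessity in (a) follows from Propositions 4.1 and 4.4. □

The counterexamples carry over to games. Let two players choose points of $M$. The first minimizes $\langle c,x^1\rangle$ subject to $x^1\in S(x^2)$, and the second has zero cost and the constraint $x^2=x^1$. Both constraint maps have nonempty values and closed convex graphs. The feasible $\varepsilon$-equilibria are the pairs $(x,x)$ for which $x$ is an $\varepsilon$-solution of $(S,\Psi_c)$.

## 5 Consequences for the Dual Gap Function

We return to the setting of [11]. Thus $F(x)=Ax+b$, the mapping $S:\mathbb R^n\rightrightarrows\mathbb R^n$ has a closed convex graph, and its values may be empty. For $\alpha>0$, let

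$$g_\alpha(x):=\sup_{z\in S(x)}\Big[F(x)^T(x-z)-\frac\alpha2\|z-x\|^2\Big].$$

On $X$, we have $0\le g_\alpha\le g$ and $g_\alpha=f_\alpha-h_\alpha$, where

$$f_\alpha(x):=\frac\alpha2\|x\|^2+\frac1{2\alpha}\|F(x)\|^2+\delta_X(x),$$

$$h_\alpha(x):=\frac\alpha2\|x\|^2+\frac\alpha2\operatorname{dist}^2\Big(x-\frac1\alpha F(x),\,S(x)\Big),$$

and $\delta_X$ is the indicator function of $X$. The *dual gap function* is the difference of conjugates $d_\alpha^*:=h_\alpha^*-f_\alpha^*$. If $X\neq\emptyset$, the following facts hold by [11, Lemmas 3.7–3.9, Eq. (19), Theorem 3.11]:

- $h_\alpha$ is convex, $f_\alpha^*$ and $d_\alpha^*$ are continuously differentiable, and $\inf d_\alpha^*=\inf_Xg_\alpha$.
- If $d_\alpha^*(y)=0$, then $\nabla f_\alpha^*(y)$ solves the QVI.
- If $x$ solves the QVI and $y\in\partial h_\alpha(x)$, then $d_\alpha^*(y)=0$.

We can now identify the optimal value without assuming that a solution exists.

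**Theorem 5.1** *Let $F(x)=Ax+b$, and let $S$ have a nonempty closed convex graph. Suppose that one of the following conditions holds:*

*(i) There are a nonempty compact convex set $V$ and $\lambda\in(0,1]$ such that $S(x)\cap V\ne\emptyset$ for all $x\in V$, and $x+\lambda(z-x)\in V$ for all $x\in X\cap V$ and $z\in S(x)$.*

*(ii) $S$ maps its domain $\operatorname{dom}S$ into itself, $c_0:=\sup_{x\in\operatorname{dom}S}\operatorname{dist}(0,S(x))$ is finite, and $A+A^T$ is positive definite.*

*Then $X\ne\emptyset$, and $\inf d_\alpha^*=0$ for every $\alpha>0$.*

**Proof.** In case (i), $S(\cdot)\cap V$ is a convex self-map of $V$. Theorem 3.4 gives an $\varepsilon$-solution $x\in X\cap V$ for this map. For $z\in S(x)$, the point $x+\lambda(z-x)$ lies in $S(x)\cap V$. Hence $g_\alpha(x)\le g(x)\le\varepsilon/\lambda$.

In case (ii), the domain of $S$ is closed, because the graph is closed and $c_0<\infty$. For $R\ge c_0$, put $V:=\{x\in\operatorname{dom}S\mid\|x\|\le R\}$. Again, $S(\cdot)\cap V$ is a convex self-map of $V$. Let $x$ be an $\varepsilon$-solution for this map, where $\varepsilon\le1$. Testing with a point of $S(x)$ of norm at most $c_0$ gives

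$$F(x)^Tx\le1+c_0\|F(x)\|.$$

Positive definiteness then implies $\|x\|\le R_1$, with $R_1$ independent of $R$ and $\varepsilon$. Only points with $\|z-x\|\le2\|F(x)\|/\alpha$ matter in the supremum defining $g_\alpha(x)$. If $R$ was chosen large enough, all such points of $S(x)$ lie in $V$, and so $g_\alpha(x)\le\varepsilon$.

In both cases, $\inf_Xg_\alpha=0$. □

Condition (i) holds with $\lambda=1$ for self-maps of a compact convex set. It holds with $V=X$ and $\lambda=1/p$ for $p$-player games that have only a shared nonempty compact convex constraint set.

The dual infimum may fail to be attained even if the QVI is solvable, see [11, Example 3.14]. The next example shows a more serious effect.

**Example 5.2** Take Example 3.5 with $F(x)=x-(2,0)$ and with $S(x)=\emptyset$ outside the disk. By Theorem 5.1, there is a sequence with $d_\alpha^*(y^k)\to0$. Put $x^k:=\nabla f_\alpha^*(y^k)\in X$. The Fenchel relations

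$$f_\alpha(x^k)=(x^k)^Ty^k-f_\alpha^*(y^k),\qquad h_\alpha(x^k)\ge(x^k)^Ty^k-h_\alpha^*(y^k)$$

give $g_\alpha(x^k)\le d_\alpha^*(y^k)\to0$. The function $g_\alpha$ is positive on $X$. It is continuous on $X\setminus\{0\}$, since this set lies in the interior of the domain of the convex function $h_\alpha$. Therefore $x^k\to0$. Thus a stopping test $d_\alpha^*(y)\le\varepsilon$ can be passed for every $\varepsilon>0$, and the primal points converge, although the QVI has no solution. ◊

This situation is also hard to recognize.

**Proposition 5.3** *Deciding whether a QVI with an affine operator and a convex self-map of a compact convex subset of $\mathbb R^n$ has a solution is NP-hard. This is true for maps given by linear constraints and one copy of the map from Example 3.5.*

**Proof.** We reduce from subset sum. Given $a\in\mathbb N^k$ and an integer $\beta\in[0,\sum_ia_i]$, let $Y:=\{y\in[0,1]^k\mid a^Ty=\beta\}$. With $M$ and $S$ from Example 3.5, consider the convex self-map

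$$(y,w,x)\mapsto Y\times\prod_{i=1}^k\big[\,|2y_i-1|,\,1\,\big]\times S(x)$$

of $Y\times[0,1]^k\times M$. Let the operator have the blocks $0$, $(1,\dots,1)$, and $\big(\sum_i(w_i-1),\,0\big)$.

The second block of the QVI forces $w_i=|2y_i-1|$. By Example 3.5, the third block is solvable if and only if $\sum_i(w_i-1)=0$. Hence a solution exists if and only if $Y$ contains a binary vector. □

Discounting restores both solvability and dual attainment, at the price of a controlled error.

**Corollary 5.4** *Let $F$ be affine, let $S$ be a convex self-map of a compact convex set $M\subset\mathbb R^n$, and let $N$ be a reduced set for $B=I$. For $t\in(0,1)$ and $x\in\mathbb R^n$, put*

$$\hat S_t(x):=\{z\mid(1-t)x+tz\in N,\ z\in S((1-t)x+tz)\}.$$

*Then the dual gap function of the QVI with data $F$ and $\hat S_t$ has a zero. The primal point $x$ associated with any zero satisfies $x\in S(x)$ and*

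$$g(x)\le\frac{t}{1-t}\,\operatorname{diam}(M)\,\max_{x'\in M}\|F(x')\|.$$

**Proof.** The mapping $\hat S_t$ has a compact convex graph, the feasible set $X\cap N$, and the domain $(1-t)^{-1}D_t$. It agrees with $S_t$ on $N$. By Theorem 3.4 (a), the QVI has a solution $x_t\in N$, and all its solutions satisfy the stated bound.

By Lemma 3.2, $x_t$ lies in the relative interior of the domain of $\hat S_t$. This is also the domain of the corresponding function $h_\alpha$, which is therefore subdifferentiable at $x_t$ by [21, Theorem 23.4]. The facts quoted from [11] complete the proof. □

## 6 Final Remarks

For self-maps of a compact convex set, we have determined how far a convex graph replaces inner semicontinuity. One coupling functional guarantees a solution. Finitely many guarantee feasible points with arbitrarily small gap, but two already allow nonexistence. With infinitely many, the gap can be bounded away from zero, and this happens on every infinite-dimensional compact convex set.

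These are existence results. They do not provide an efficient method for finding a reduced set or for solving the discounted problem. They also do not address the question from [11] of when a stationary point of the dual gap function is a global minimum. Two further problems remain open here. One is to find conditions, weaker than inner semicontinuity, which give $\varepsilon$-solutions for the infinite-rank constraints arising from partial differential equations. The other is to relate the parameter $t$ in Corollary 5.4 to the size of the dual solutions and to the cost of computing them.
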